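# Incentives to Honor Algorithmic Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recourse offer tells an applicant which changes will earn acceptance. Does the decision-maker want this to be true? We remove the guarantee of acceptance from the two-type screening model of Olckers and Walsh (2026). We keep their uniform cost shocks and the assumptions behind their threshold rule, and we assume that recourse has a positive base cost. The decision-maker commits to a public policy, keeps the score private, and rejects applicants who withdraw. Every optimal policy is again a threshold rule, but nobody is rejected outright. In place of rejection come *sham* offers, whose completion leads nowhere and whose purpose is to discourage unprofitable applicants who hold genuine ones. When only one requirement is available, the optimal policy is unique and guarantees either every offer or none, according to an explicit condition on the lowest score. In the second case, the lower a sham recipient's score, the more credible the offer he receives.

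## 1 Introduction

A bank turns down a loan application and suggests that the applicant pay off part of his debt. He spends months doing so, returns, and is turned down again. Research on algorithmic recourse calls such a recommendation *invalid*. The usual explanation is that something changed in the meantime, such as the scoring model or the competition for loans. Could the bank prefer invalid recourse even when nothing changes, and even when it gains nothing from the wasted effort?

Olckers and Walsh (2026) provide a setting in which to ask. Their principal sees a noisy score and can accept, reject, or set a costly requirement. Under two assumptions that keep all three actions in play, she rejects low scores, offers recourse to middling scores, and accepts high scores. Completion guarantees acceptance, and the guarantee looks harmless, since they show that the principal is willing to accept everyone who completes.

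We let her decide whether to give the guarantee. She may send the same offer to several scores and honor it for only some of them. The applicant knows the policy and his own type, but not his score. We retain the rest of their model, including two types, uniform cost shocks, commitment, and rejection after withdrawal. We add only that the most demanding requirement has a positive base cost for the unprofitable type.

Our main result is that sham recourse displaces rejection. Every optimal policy makes sham offers below one cutoff, makes genuine offers between that cutoff and a second, and accepts above the second. The guarantee is therefore strictly suboptimal whenever the rule of Olckers and Walsh rejects a positive share of applicants.

The reason is that the two types read the same offer differently. An unprofitable applicant thinks it more likely that his score is low, and hence that his offer is a sham. Sending an offer to hopeless applicants thus discourages its unprofitable recipients more than its profitable ones. This works even if both types have the same cost of completion.

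We then describe the offers. Each offer that lacks a guarantee goes to exactly two scores, one on either side of the lower cutoff. With a single available requirement, the optimal policy is unique and the guarantee is all or nothing. If the lowest possible posterior is at least an explicit bound, every offer is guaranteed. Otherwise none is, and the pairs of scores are nested: the worst score shares an offer with the best score that is not accepted outright.

Finally, we ask who bears the cost. With a guarantee, recourse harms only applicants who would have been accepted anyway. Sham offers also harm applicants at the bottom. With a single requirement, a profitable applicant with a sham offer loses more the more badly the algorithm has misjudged him. Mandating the guarantee can help both types of applicant, but it can also close their only route to acceptance.

**Related literature.** Work on recourse since Ustun, Spangher, and Liu (2019) has traced invalid recommendations to model updates (Upadhyay, Joshi, and Lakkaraju 2021) and to competition for limited places (Fonseca et al. 2023; Jabbari 2026). Chen et al. (2025) show that fear of manipulation can lead a system to withhold recourse. None of these forces is present here.

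The closest paper on recourse, after Olckers and Walsh, is Harris et al. (2022). Their decision-maker privately knows a fixed assessment rule and sometimes recommends an action that will not change the decision. She does so because she values the action and wants more people to take it. Our principal chooses the acceptance rule, faces a privately informed applicant, and earns nothing when a sham offer is completed. She uses sham offers to reduce take-up of genuine ones.

The idea that types can be screened through their beliefs about a correlated signal is old (Guasch and Weiss 1981; Crémer and McLean 1988). Koren (2024) studies how a gatekeeper's binary signal affects entry into a costly test. Kattwinkel and Knoepfle (2023) show that a principal who can verify the agent's type at a cost gains nothing from concealing her signal. We reach the opposite conclusion when her instrument is a requirement that the agent pays for.

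Pairwise and nested disclosure patterns are known from Rayo and Segal (2010), Goldstein and Leitner (2018), and Guo and Shmaya (2019). Kolotilin, Corrao, and Wolitzky (2025) give the general theory for a one-dimensional action that the sender wants to raise. Guo and Shmaya allow the receiver correlated private information, but their sender wants every type to accept. These results do not cover our problem. An offer here determines two completion rates, which the principal wants to move in opposite directions, and she also chooses the event about which she is persuading. Our approach is to hold fixed the entire experience of the unprofitable type and re-sort scores beneath it.

## 2 Model

**Players and actions.** A principal (she) faces an applicant (he) who privately knows whether he is profitable ($\theta=H$) or unprofitable ($\theta=L$). She can accept him ($A$), reject him ($R$), or make an offer $m$. An offer consists of a requirement $r(m)\in\mathcal R=[\underline r,\bar r]$, where $0<\underline r\le\bar r$, and any accompanying message. Formally, $m$ ranges over a standard Borel space of her choice. We say that the requirement is *fixed* if $\underline r=\bar r$.

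With each offer she chooses $d\in\{0,1\}$, which the applicant does not see. If $d=1$, his offer is *genuine* and completion leads to acceptance. If $d=0$, it is a *sham* and he is rejected whatever he does. An applicant who withdraws is rejected. A *treatment* $z$ is $A$, $R$, or a pair $(m,d)$. We write $O$ for the event that an offer is made.

**Information.** The prior probability of type $H$ is $\pi\in(0,1)$. The principal privately observes a real-valued score $s$. Its densities $f_H$ and $f_L$ are positive on a common support, and $f_H/f_L$ is strictly increasing. We identify a score with its posterior $p=\Pr(H\mid s)$ or its posterior odds
$$y=\frac{p}{1-p}=\frac{\pi f_H(s)}{(1-\pi)f_L(s)}.$$
Both have atomless distributions. Let $p_{\min}$ be the essential infimum of $p$.

A *policy* measurably assigns a distribution over treatments to each score. Let $P_\theta$ and $E_\theta$ denote probability and expectation given type $\theta$. For bounded $\phi$,
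$$\pi E_H[\phi(y,z)]=(1-\pi)E_L[y\,\phi(y,z)].\tag{1}$$
This change of measure is familiar from persuasion with heterogeneous priors (Alonso and Câmara 2016).

The *honor rates* of an offer are the probabilities that the two types assign to its being genuine:
$$\alpha(m)=P_H(d=1\mid m),\qquad \beta(m)=P_L(d=1\mid m).$$
An offer is *guaranteed* if $\alpha=1$, or equivalently $\beta=1$. When $0<\beta<1$, equation (1) gives
$$\frac{\alpha}{1-\alpha}=\frac{\beta}{1-\beta}\cdot\frac{E_L[y\mid m,d=1]}{E_L[y\mid m,d=0]}.\tag{2}$$

**Payoffs.** Acceptance is worth $v>0$ to the applicant. Completion costs him $K_\theta(r)+\varepsilon$, whether or not he is then accepted. The base costs are continuous and strictly increasing, with $0\le K_H\le K_L$. The shock $\varepsilon$ is uniform on $[0,\bar\varepsilon]$ and independent of everything else.

The principal earns $a_H>0$ from accepting type $H$ and $-a_L<0$ from accepting type $L$. She earns a further $\delta r$, with $\delta>0$, if the accepted applicant has completed requirement $r$. She earns zero from anyone she rejects.

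**Timing.**

1. The principal publicly commits to a policy.
2. The type, score, and treatment are drawn.
3. If an offer is made, the applicant sees $m$ and $\varepsilon$ and decides whether to complete it.
4. A completer is accepted if and only if $d=1$.

### 2.1 Connection to guaranteed recourse

A guaranteed offer is completed with probability $q_\theta(r)=\min\{(v-K_\theta(r))^+/\bar\varepsilon,1\}$. We maintain two assumptions throughout.

**Assumption 1 (Olckers–Walsh conditions).** $\delta\bar r<a_L$, $K_L(\bar r)<v$, and $q_H(r)(a_H+\delta r)\le a_H$ for every $r\in\mathcal R$.

**Assumption 2 (Positive base cost).** $K_L(\bar r)>0$.

Assumption 1 combines their limited feasible recourse and acceptance dominance at the top. It implies $0<q_L\le q_H<1$. Assumption 2 is automatic unless the requirement is fixed.

Without recourse, the principal accepts when $p\ge p^A=a_L/(a_H+a_L)$. With guaranteed offers only, Olckers and Walsh (2026, Proposition 2) find cutoffs $0<\underline p<p^A<\bar p\le1$. It is optimal to reject below $\underline p$, offer recourse on $[\underline p,\bar p)$, and accept from $\bar p$ on. Acceptance is strictly suboptimal below $\bar p$. We call this the *guaranteed rule*.

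To write the payoff from a general policy, define
$$k_\theta(r)=\frac{K_\theta(r)}{v},\qquad g(r)=\frac{v(a_H+\delta r)}{\bar\varepsilon},\qquad c(r)=\frac{v(a_L-\delta r)}{\bar\varepsilon}.$$
Both $g$ and $c$ are positive, $g$ is strictly increasing, and $c$ is strictly decreasing. Assumption 1 gives
$$k_H\le k_L<1,\qquad g(1-k_H)\le a_H,\qquad c(1-k_L)<a_L.\tag{3}$$

Type $H$ completes an offer with probability $v(\alpha-k_H)^+/\bar\varepsilon$, and type $L$ with probability $v(\beta-k_L)^+/\bar\varepsilon$. By (1), the principal's payoff is $(1-\pi)(G-C)$, where
$$G=E_L\Big[y\big(a_H\mathbf 1_A+\mathbf 1_O\,d\,g\,(\alpha-k_H)^+\big)\Big],\qquad C=E_L\Big[a_L\mathbf 1_A+\mathbf 1_O\,d\,c\,(\beta-k_L)^+\Big].\tag{4}$$
Here $G$ is her gain from profitable applicants and $C$ is her loss from unprofitable ones.

Statements about a policy hold almost surely, and comparisons between offers or scores hold for almost every pair. The two types have the same null sets.

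## 3 Optimal decision rule

Take any positive share of applicants whom the principal plans to reject. She could instead send them all one offer with requirement $\bar r$ and honor it for the highest scores in the group. Let her place the dividing line so that $\beta=k_L$. No unprofitable applicant then completes. Profitable applicants are more likely to be above the line, so $\alpha>\beta\ge k_H$, and some of them do complete. She now earns a positive payoff from a group that earned her nothing.

This rules out rejection. The first result describes what takes its place.

**Proposition 1 (Threshold rule).** *An optimal policy exists. No optimal policy rejects outright, and each has cutoffs $0\le p^S<p^A<\bar p\le p^G\le1$ such that the applicant receives*
$$\begin{cases}\text{a sham offer},&p<p^S,\\ \text{a genuine offer},&p^S<p<p^G,\\ \text{outright acceptance},&p>p^G.\end{cases}$$
*Every offer satisfies $\alpha>k_H$ and $\beta\ge k_L$. In particular, profitable applicants complete every offer with positive probability.*

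Some of the regions may contain no scores. Although the principal may randomize, whether an offer is honored depends only on the score. Every applicant who is not accepted receives an offer, so recourse appears to be universal, as Venkatasubramanian and Alfano (2020) would want. Yet applicants below $p^S$ have no route to acceptance.

Which scores share an offer?

**Proposition 2 (Pairs).** *In an optimal policy, each unguaranteed offer $m$ is sent to exactly two scores: a sham score $y_0(m)$ and a genuine score $y_1(m)>y_0(m)$. Its honor rates satisfy $\alpha>\beta$. If two unguaranteed offers have the same requirement and $\alpha(m)>\alpha(m')$, then*
$$y_0(m)<y_0(m')<y_1(m')<y_1(m).$$
*If they have the same requirement and the same $\alpha$, they are sent to the same two scores.*

Both propositions come from one observation. The loss $C$ depends only on how often type $L$ receives each treatment. The principal can hold those frequencies fixed and still choose which scores fill them. A higher score brings more profitable applicants per unprofitable one, so it belongs wherever a profitable applicant is worth more. At the margin, he is worth
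$$\xi(z)=\begin{cases}-g\alpha^2&\text{with a sham offer},\\ g(1-k_H)-g(1-\alpha)^2&\text{with a genuine offer},\\ a_H&\text{if accepted}.\end{cases}\tag{5}$$

A profitable applicant with a sham offer has negative value because he lowers his own type's confidence in that offer. For a given requirement, the damage is greatest where $\alpha$ is high. The most credible offers therefore take their sham recipients from the very bottom, where profitable applicants are rarest.

The guarantee can fail even when the guaranteed rule rejects nobody. Define $\hat p(r)$ by
$$\frac{\hat p(r)}{1-\hat p(r)}=\hat y(r)\equiv\frac{c\,(2-k_L)}{g\,(2-k_H)}=\frac{(a_L-\delta r)\,(2v-K_L(r))}{(a_H+\delta r)\,(2v-K_H(r))}.\tag{6}$$
The odds at $\underline p$ are $\min_r c(1-k_L)/[g(1-k_H)]$, so $\underline p\le\hat p(r)<p^A$ for every $r$.

**Proposition 3 (When the guarantee survives).** *Every optimal policy has the following properties.*

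*(a) If $p_{\min}\ge\max_r\hat p(r)$, every offer is guaranteed.*

*(b) If $p_{\min}<\min_r\hat p(r)$, sham offers are made with positive probability.*

*(c) Any guaranteed offer has a strictly higher requirement than any unguaranteed offer.*

In the linear-cost calibration of Olckers and Walsh, $\underline p\approx0.362$ and $\min_r\hat p(r)\approx0.412$. Sham offers thus appear whenever posteriors below $0.412$ have positive probability.

Part (c) reflects diminishing returns to doubt. At a given requirement, the first sham recipient attached to a guaranteed offer is worth more to the principal than the last one attached to an offer that is already doubted. With a fixed requirement, guaranteed and unguaranteed offers therefore cannot coexist.

**Proposition 4 (All or nothing).** *Suppose the requirement is fixed. The optimal policy is unique, in the sense that the score determines the kind of treatment and both honor rates, and does so identically in all optimal policies.*

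*(a) If $p_{\min}\ge\hat p$, it is the guaranteed rule.*

*(b) If $p_{\min}<\hat p$, no offer is guaranteed. The scores below $p^G$ are matched in nested pairs across $p^S$. As the score moves away from $p^S$ in either direction, $\alpha$ strictly increases and $\beta$ weakly increases.*

In case (b), the policy folds the score scale at $p^S$. An offer tells the applicant how far he is from the fold, but not which side he is on. Even a small share of scores below $\hat p$ removes the guarantee from every offer.

The gain does not rely on different completion costs, but without them it does rely on secrecy. Suppose $K_H=K_L$ and the applicant sees his score. The types then share an honor rate $x$, and an offer earns a positive multiple of $x(x-k_L)^+(yg-c)$. This is maximized at $x=0$ or $x=1$, so the guaranteed rule is optimal.

## 4 The incidence of sham recourse

Applicants know the honor rates, so no type expects to lose from an offer. Publishing accurate success rates would tell them nothing new. Their gains and losses are, however, distributed very unevenly across scores.

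Let $W_\theta(p)$ be the average payoff of type-$\theta$ applicants with score $p$, and let $W(p)=pW_H(p)+(1-p)W_L(p)$. Without recourse, this payoff is $W^0(p)=v\,\mathbf 1\{p\ge p^A\}$.

**Proposition 5 (Two groups of losers).** *Under any optimal policy,*
$$\begin{aligned}W(p)&<W^0(p)=0&&\text{for }p<p^S,\\ W(p)&>W^0(p)=0&&\text{for }p^S<p<p^A,\\ W(p)&<W^0(p)=v&&\text{for }p^A\le p<p^G,\end{aligned}$$
*and $W(p)=W^0(p)$ for $p>p^G$. If the requirement is fixed, then on the sham region $W_H$ is strictly increasing and $W_L$ is weakly increasing.*

The upper group of losers contains the interval $[p^A,\bar p)$ identified by Olckers and Walsh. The lower group is new. Its members would have been rejected at no cost, and now some of them pay for the same outcome.

A regulator could respond by requiring every offer to be guaranteed. The effect depends on the population.

**Proposition 6 (Mandatory guarantees).**

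*(a) Suppose the requirement is fixed and $\underline p\le p_{\min}<\hat p$. A mandate strictly raises the payoff of both types at every score below $p^G$ and leaves it unchanged above.*

*(b) Suppose $p<\underline p$ almost surely. A mandate strictly lowers the expected payoffs of the principal and of type $H$, and weakly lowers that of type $L$.*

The range in part (a) is nonempty exactly when $K_H<K_L$. There, every offer remains worth making once it must be honored. In part (b), no guaranteed offer is profitable, so the mandate ends recourse altogether.

## 5 A closed-form example

When profitable applicants are rare, the pairing has an explicit form for any scoring technology. Fix the requirement and write $k=k_L$. Let $u\in(0,1)$ be the percentile of a score among unprofitable applicants, and let $y(u)$ be the posterior odds at that percentile.

**Proposition 7 (Complete deterrence).** *Suppose the requirement is fixed and*
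$$y(1-k)\le\frac{c\,k^2}{g\,(2-k_H)}.\tag{7}$$
*This holds for every score distribution if $\pi/(1-\pi)\le ck^3/[g(2-k_H)]$. Then every offer in the optimal policy has $\beta=k$, so unprofitable applicants never complete recourse. For some $t\in(0,1]$, the policy accepts percentiles above $t$. Its offers are indexed by $x\in(0,t)$, and offer $x$ goes to*
$$u_0(x)=(1-k)(t-x)\ \ \text{(sham)}\qquad\text{and}\qquad u_1(x)=(1-k)t+kx\ \ \text{(genuine)}.$$
*The cutoff $t$ is the unique maximizer of*
$$\int_t^1\big(a_Hy(u)-a_L\big)\,du+gk\int_0^t y(u_1)\left[\frac{k\,y(u_1)}{k\,y(u_1)+(1-k)\,y(u_0)}-k_H\right]dx.\tag{8}$$

For an illustration, let $f_L(s)=1$ and $f_H(s)=2s$ on $(0,1)$, with $\pi=1/7$. Set $r=1$, $K_H(1)=K_L(1)=1$, $v=\bar\varepsilon=2$, $a_H=1$, $a_L=2$, and $\delta=1/2$. Both assumptions hold. We have $y=s/3$, $g=c=3/2$, and $k=k_H=1/2$, so (7) holds with equality.

No posterior exceeds $1/4$, whereas $\underline p=1/2$. The guaranteed rule therefore rejects everyone.

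The optimal policy has $t=1$. It tells each applicant that his score is either $s$ or $1-s$, and it honors the offer for the higher of the two. An unprofitable applicant regards the two scores as equally likely and withdraws. A profitable applicant assigns probability $\max\{s,1-s\}$ to the higher one and completes with probability $|s-1/2|$.

Among profitable applicants, a share $\int_0^1 2s\,|s-\tfrac12|\,ds=1/4$ complete, and a share $\int_{1/2}^1 2s\,(s-\tfrac12)\,ds=5/24$ are accepted. The principal earns $5/112$. Everyone she accepts is profitable, although the two types have identical costs. One completer in six is turned away, and he too is profitable.

## 6 Conclusion

In the screening model of recourse, a principal who is willing to honor a guarantee may still prefer never to give one. She uses applicants she has no intention of accepting to make other applicants doubt their offers. Invalid recourse can therefore persist with a stable scoring model and unlimited capacity. An audit that counts offers would find universal access, and an audit of stated success rates would find them accurate. Detecting the policy requires comparing completers' outcomes across their original scores.

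Several questions remain. We prove uniqueness and complete nesting only for a fixed requirement. We do not allow the principal to accept applicants who withdraw, and we do not characterize optimal menus of policies. Appendix B gives partial results on menus and on limited commitment. With more than two types, one can no longer expect to re-sort scores while holding all unprofitable types' experiences fixed in the same way, so a different argument would be needed.

## Appendix A: Proofs

In the appendices, $P$ and $E$ mean $P_L$ and $E_L$. A *fresh* offer is one that the policy does not otherwise use. We first prove five lemmas.

**Lemma 1 (Existence).** *An optimal policy exists.*

*Proof.* Consider the compact space
$$[0,1]\times\Big(\{A,R\}\sqcup\big(\mathcal R\times[0,1]^2\times\{0,1\}\big)\Big),$$
whose points are $(p,A)$, $(p,R)$, and $(p,r,\alpha,\beta,d)$. Take the probability measures $\nu$ on it whose $p$-marginal is the unconditional distribution of the posterior and which satisfy
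$$\int_O p\,(d-\alpha)\,\phi\,d\nu=\int_O(1-p)(d-\beta)\,\phi\,d\nu=0$$
for every continuous $\phi(r,\alpha,\beta)$. This set is weakly compact.

Every policy induces such a measure, by iterated expectations. Conversely, disintegrating such a measure with respect to $p$ gives a policy with offers $m=(r,\alpha,\beta)$. The two constraints say that its honor rates are $\alpha$ and $\beta$. In both directions, the principal's payoff is the integral of the continuous function
$$\big(pa_H-(1-p)a_L\big)\mathbf 1_A+\mathbf 1_O\,d\,\big[p\,g(\alpha-k_H)^+-(1-p)\,c(\beta-k_L)^+\big].$$
The maximum is therefore attained. ∎

**Lemma 2 (Active offers).** *An optimal policy never uses $R$, and its offers satisfy $\alpha>k_H$ and $\beta\ge k_L$.*

*Proof.* Let $N$ be the event that the treatment is $R$ or an offer with $\alpha\le k_H$. The principal earns at most zero on $N$. Replacing the treatments on $N$ by a fresh offer changes no other offer's honor rates.

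Suppose $P(N)>0$. Since $y$ is atomless and $0<k_L(\bar r)<1$, there is a $\tau$ with $P(y>\tau\mid N)=k_L(\bar r)$. On $N$, make one fresh offer with requirement $\bar r$, and honor it when $y>\tau$. It has $\beta=k_L(\bar r)$, and (2) gives $\alpha>\beta\ge k_H(\bar r)$. It earns a strictly positive payoff, contradicting optimality.

Now suppose that offers with $\beta<k_L$ have positive probability. They have $\alpha<1$. At each, turn a sham into a genuine offer with probability $(k_L-\beta)/(1-\beta)$, independently of the score. This raises $\beta$ to $k_L$ and leaves $C$ unchanged. It strictly raises $\alpha$, hence $\alpha(\alpha-k_H)$, and hence $G$. This again contradicts optimality. ∎

Fix an optimal policy, with honor rates $\alpha$ and $\beta$, and define $\xi$ by (5). Consider any other policy that uses the same space of offers and does not use $R$. Mark its quantities with tildes, but keep $\xi$ as the same function of the treatment. Given an offer, the type-$H$ mean of $\xi$ under the other policy is
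$$g\big[\tilde\alpha(2\alpha-\alpha^2-k_H)-(1-\tilde\alpha)\alpha^2\big]=g\big[\tilde\alpha(\tilde\alpha-k_H)-(\tilde\alpha-\alpha)^2\big].$$
The corresponding mean of the gain in (4) is $g\tilde\alpha(\tilde\alpha-k_H)^+$. Using (1) and Lemma 2, we obtain
$$G=E[y\xi],\qquad \tilde G\ge\tilde E[y\xi]+\tilde E\big[\mathbf 1_O\,y\,g\,(\tilde\alpha-\alpha)^2\big].\tag{9}$$

**Lemma 3 (Sorting).** *In an optimal policy:*

*(a) $\xi=\chi(y)$ for a nondecreasing function $\chi$.*

*(b) On unguaranteed offers, $\xi$ takes values that have a single preimage under $\chi$. Hence $y=\chi^{-1}(\xi)$ there, and $\chi^{-1}$ is strictly increasing on those values.*

*Proof.* Call a joint distribution of $(y,z)$ a *rearrangement* if it has the same two marginals as under $P$. By disintegration, every rearrangement is the type-$L$ distribution of some policy. That policy has the same $\beta$ and the same $C$, because these depend only on the type-$L$ distribution of $z$. Optimality and (9) imply that every rearrangement satisfies
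$$\tilde E[y\xi]+\tilde E\big[\mathbf 1_O\,y\,g\,(\tilde\alpha-\alpha)^2\big]\le E[y\xi].\tag{10}$$

(a) Any coupling of $y$ and $\xi$ extends to a rearrangement, by drawing $z$ from its original conditional distribution given $\xi$. So the original coupling maximizes $E[y\xi]$ given the marginals.

We now use the classical Hoeffding–Fréchet argument. The variable $y$ is integrable and $\xi$ is bounded. Choose a constant $b$ with $\xi+b\ge0$. Then
$$E[y(\xi+b)]=\int_0^\infty\!\!\int_0^\infty P(y>\sigma,\ \xi+b>\tau)\,d\sigma\,d\tau.$$
The integrand is at most $\min\{P(y>\sigma),P(\xi+b>\tau)\}$, and the coupling that matches quantiles attains this bound everywhere. A maximizer must attain it almost everywhere, and hence everywhere by right-continuity. The maximizer is therefore the quantile coupling. Since $y$ is atomless, $\xi$ is a nondecreasing function of $y$.

(b) Only countably many values have more than one preimage under $\chi$. It therefore suffices to show that, for each number $\tau$ and each $i\in\{0,1\}$, the event
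$$N=\{\alpha(m)<1,\ \xi(m,i)=\tau,\ d=i\}$$
is null. Suppose it is not.

Attach an independent fair coin toss to every offer and show it to the applicant. Honor rates are unchanged, so the policy remains optimal. Now alter it on $N$ alone. Redraw $m$ from its distribution given $N$, independently of $y$, and keep $d=i$. Set the coin to heads exactly when $y$ exceeds its median given $N$.

The distribution of $(m,\text{coin},d)$ is unchanged, so this is a rearrangement. On $N$ we have $\xi=\tau$ both before and after, so $\tilde E[y\xi]=E[y\xi]$. By (10), $\tilde\alpha=\alpha$ almost surely.

Consider, however, an offer $m$ that occurs on $N$. For both coin outcomes, its type-$L$ honor rate is $\beta(m)$, which lies in $(0,1)$ because $0<\alpha(m)<1$. The mean of $y$ given $(m,\text{coin},d=1-i)$ does not depend on the coin. The mean given $(m,\text{coin},d=i)$ is strictly larger for heads. By (2), $\tilde\alpha(m,\text{heads})\ne\tilde\alpha(m,\text{tails})$. They cannot both equal $\alpha(m)$, a contradiction. ∎

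An unguaranteed offer has $0<\beta<1$, so both values of $d$ occur with it. By Lemma 3, it is sent to exactly the two scores
$$y_0=\chi^{-1}(-g\alpha^2),\qquad y_1=\chi^{-1}\big(g(2\alpha-\alpha^2-k_H)\big).\tag{11}$$
The first argument is negative. The second is positive because $2\alpha-\alpha^2\ge\alpha>k_H$. Hence $y_0<y_1$, and (2) gives $\alpha>\beta$.

**Lemma 4 (Sham scores are low).** *In an optimal policy, every unguaranteed offer satisfies $y_0<\hat y(r)\le c/g$.*

*Proof.* Let $Y=\beta y_1+(1-\beta)y_0$, so that $Y(1-\alpha)=(1-\beta)y_0$. Suppose the principal honors this offer for all its recipients. Per unit of type-$L$ probability, $G-C$ changes by
$$gY\big[1-k_H-\alpha(\alpha-k_H)\big]-c\big[1-k_L-\beta(\beta-k_L)\big],$$
which equals
$$(1-\beta)\big[g\,y_0(1+\alpha-k_H)-c(1+\beta-k_L)\big].$$
Optimality requires this to be nonpositive for almost every unguaranteed offer. Since $\alpha>\beta$,
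$$y_0<\frac cg\cdot\frac{1+\beta-k_L}{1+\beta-k_H}\le\frac cg\cdot\frac{2-k_L}{2-k_H}\le\frac cg.$$
The last two inequalities use $k_H\le k_L$ and $\beta\le1$. ∎

The final lemma says that no recipient of an offer would be more useful as a sham recipient of another. Define
$$\zeta(m,0)=c\beta^2,\qquad\zeta(m,1)=-c\,(2\beta-\beta^2-k_L)\,\mathbf 1\{\beta>k_L\}.$$

**Lemma 5 (Transfers).** *In an optimal policy, let $(y,m,d)$ be a draw in which an offer is made. Let $m'$ be an independently drawn offer, and mark its quantities with primes. Almost surely, if $\beta'>k_L'$, then*
$$y\,\xi(m,d)+\zeta(m,d)\ \ge\ c'\beta'^2-y\,g'\alpha'^2.\tag{12}$$

*Proof.* Let $D\subseteq O$ be a positive-probability event determined by $(y,m,d)$. Let $T$ be a positive-probability set of offers with $\beta>k_L$. On $D$, with probability $\eta$, replace the treatment by a sham offer drawn independently from $P(\,\cdot\mid m\in T)$. By (9), the new gain satisfies
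$$G_\eta-G\ge-\eta\,E\Big[\mathbf 1_D\,y\,\big(\xi+E[g\alpha^2\mid T]\big)\Big].$$

To compute the new loss, let $\mu$ be the original type-$L$ measure of offers. Put $\rho_i(m)=P(D,\,d=i\mid m)$ and $\kappa=P(D)/\mu(T)$. The new densities of genuine and sham offers with respect to $\mu$ are
$$l_1=\beta-\eta\rho_1,\qquad l_0=1-\beta-\eta\rho_0+\eta\kappa\mathbf 1_T.$$
The loss from offers is $\int c\,\Lambda^+d\mu$, where $\Lambda=l_1^2/(l_1+l_0)-k_Ll_1$. At $\eta=0$, we have $\Lambda=\beta(\beta-k_L)$, and its derivative in $\eta$ is
$$\Delta=-(2\beta-\beta^2-k_L)\rho_1+\beta^2\rho_0-\beta^2\kappa\mathbf 1_T.$$

If $\beta>k_L$, the right derivative of $\Lambda^+$ is $\Delta$. If $\beta=k_L$, then $m\notin T$ and $2\beta-\beta^2-k_L\ge0$, so the right derivative is $\Delta^+\le\beta^2\rho_0$. By Lemma 2 there is no other case. The partial derivatives of $\Lambda$ in $l_0$ and $l_1$ are bounded by one in absolute value, so dominated convergence gives
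$$\lim_{\eta\downarrow0}\frac{C_\eta-C}{\eta}\le E\Big[\mathbf 1_D\big(\zeta-E[c\beta^2\mid T]\big)\Big].$$

Since the change cannot be profitable,
$$E\Big[\mathbf 1_D\big(y\xi+\zeta-E[c\beta^2\mid T]+y\,E[g\alpha^2\mid T]\big)\Big]\ge0.$$
Thus the left side of (12) minus the right side has a nonnegative integral over every measurable rectangle $D\times T$. By the monotone class theorem, its integral over every measurable subset of $O\times\{\beta'>k_L'\}$ is nonnegative. It is therefore nonnegative almost everywhere on that set. ∎

*Proof of Proposition 1.* Lemmas 1 and 2 give existence, the absence of rejection, and the bounds on honor rates.

Sham offers have $\xi<0$. Genuine offers have $0<\xi\le g(1-k_H)\le a_H$. Acceptance has $\xi=a_H$. Suppose $g(1-k_H)=a_H$ at some requirement. By (3), a fresh guaranteed offer with that requirement earns $ya_H-c(1-k_L)>ya_H-a_L$ at every score, so acceptance is not used. In every case, then, the kinds of treatment in use have strictly ordered values of $\xi$. By Lemma 3(a), they occupy ordered intervals of scores.

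Let $p^S$ be the essential supremum of the sham posteriors, or $0$ if there are none. Lemma 4 gives $p^S\le\max_r\hat p(r)<p^A$. Let $p^G$ be the essential infimum of the accepted posteriors, or $1$ if there are none. Below $\bar p$, acceptance is strictly worse than rejection or a fresh guaranteed offer, as prescribed by the guaranteed rule. Neither replacement affects other offers. Hence $p^G\ge\bar p$. ∎

*Proof of Proposition 2.* The first two claims were established at (11). For a given requirement, $-g\alpha^2$ is strictly decreasing in $\alpha\in[0,1]$, and $g(2\alpha-\alpha^2-k_H)$ is strictly increasing. The remaining claims follow from (11) because $\chi^{-1}$ is strictly increasing. ∎

*Proof of Proposition 3.* Part (a) follows from Lemma 4.

For (b), suppose every offer is guaranteed. The event $\{p<\min_r\hat p(r)\}$ has positive probability, and by Proposition 1 offers are made on it. By symmetry, two independent draws both lie in this event and satisfy $r'\le r$ with positive probability. For such draws, Lemma 5 gives
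$$y\,g(1-k_H)-c(1-k_L)\ge c'-yg'\ge c-yg.$$
This rearranges to $y\ge\hat y(r)$, a contradiction.

For (c), apply Lemma 5 to the sham score of an unguaranteed offer $m$ and to a guaranteed offer $m'$. It gives
$$c\beta^2-y_0\,g\alpha^2\ge c'-y_0\,g'.$$
We have $y_0g<c$ by Lemma 4, and $\beta<\alpha<1$. Hence $y_0g(1-\alpha^2)<c(1-\beta^2)$, so the left side is strictly less than $c-y_0g$. Since $c(r)-y_0g(r)$ is strictly decreasing in $r$, we conclude that $r'>r$. ∎

*Proof of Proposition 4.* For uniqueness we use a mixing argument that is standard in optimal transport. Take two optimal policies, give them disjoint spaces of offers, and choose between them with a fair coin. No honor rate changes, so the mixture is optimal. By Lemma 3, one function $\chi$ satisfies $\xi=\chi(y)$ under the mixture, and hence under both policies.

By the proof of Proposition 1, $\xi$ identifies the kind of treatment. With a fixed requirement, (5) shows that it also identifies $\alpha$. If $\alpha=1$, then $\beta=1$. Otherwise (11) and (2) determine $\beta$ from $\alpha$ and $\chi$. The two policies therefore agree in the stated sense.

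If $p_{\min}\ge\hat p$, Proposition 3(a) shows that an optimal policy uses only guaranteed offers. The guaranteed rule is the best such policy, which proves (a).

If $p_{\min}<\hat p$, unguaranteed offers have positive probability by Proposition 3(b). Guaranteed offers then have probability zero by Proposition 3(c). Proposition 2 gives nesting and the strict monotonicity of $\alpha$.

It remains to show that $\alpha\ge\alpha'$ implies $\beta\ge\beta'$. If $\beta'=k_L$, this follows from Lemma 2. If $\beta'>k_L$, apply Lemma 5 at the sham score of $m$ to get
$$c(\beta^2-\beta'^2)\ge y_0\,g\,(\alpha^2-\alpha'^2)\ge0.\qquad∎$$

*Proof of Proposition 5.* Let $x$ be the honor rate of type $\theta$, so $x\ge k_\theta$. He completes when $\varepsilon\le v(x-k_\theta)$, and his expected cost is
$$\frac1{\bar\varepsilon}\int_0^{v(x-k_\theta)}(vk_\theta+\varepsilon)\,d\varepsilon=\frac{v^2}{2\bar\varepsilon}(x^2-k_\theta^2).$$
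Adding the value of acceptance where it is granted gives
$$W_\theta=\frac{v^2}{2\bar\varepsilon}\times\begin{cases}-(x^2-k_\theta^2)&\text{at a sham score},\\ (1-k_\theta)^2-(1-x)^2&\text{at a genuine score}.\end{cases}\tag{13}$$
If a score receives several offers, we average over them.

Since $\alpha>k_H$ and $\beta\ge k_L$, $W$ is negative at sham scores and positive at genuine scores. It is less than $v$ at genuine scores because completion has probability less than one. The comparisons now follow from Proposition 1. The last claim follows from (13) and Proposition 4. ∎

*Proof of Proposition 6.* Under a mandate, the principal uses the guaranteed rule.

(a) That rule rejects nobody. Each type receives either $v$ or the smaller positive amount $v^2(1-k_\theta)^2/(2\bar\varepsilon)$. Without the mandate, every score below $p^G$ receives an unguaranteed offer, by Proposition 4(b). By (13), this gives each type strictly less. Scores above $p^G\ge\bar p$ are accepted in both cases.

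(b) The guaranteed rule rejects everyone, so all payoffs are zero. It is not optimal without the mandate, by Proposition 1, so the principal's optimal payoff is positive. Type $H$ has a positive expected payoff from acceptance and from every offer, because $\alpha>k_H$. Type $L$ can secure at least zero by withdrawing from every offer. ∎

*Proof of Proposition 7.* Markov's inequality gives $k\,y(1-k)\le E[y]=\pi/(1-\pi)$, which proves the sufficient condition for (7).

Under $P$, the percentile $u$ is uniform. By Proposition 1, there are $u^*\le t$ such that sham offers occupy $(0,u^*)$ and genuine offers occupy $(u^*,t)$. By (7), percentiles below $1-k$ have $y<c/g$ and hence $p<p^A$. They are not accepted outright, so $t>0$.

Suppose that offers with $\beta>k$ have positive probability. Since $\beta\ge k$ for all offers,
$$u^*=E[\mathbf 1_O(1-\beta)]<(1-k)t.$$
Percentiles between $u^*$ and $(1-k)t$ then receive genuine offers and have $y\le y(1-k)$. For them, $\xi\le g(1-k_H)$ and $\zeta\le0$. Apply Lemma 5 to such a percentile and an offer with $\beta'>k$. Since $\alpha'\le1$,
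$$y\,g\,(2-k_H)\ge c\beta'^2>ck^2,$$
which contradicts (7). Hence $\beta=k$ for every offer, and $u^*=(1-k)t$.

Every offer is now unguaranteed. Consider one that is sent to percentiles $u_0<u^*<u_1$. By Proposition 2, the offers with smaller $\alpha$ have sham recipients $(u_0,u^*)$ and genuine recipients $(u^*,u_1)$, up to null sets. All these offers have $\beta=k$, so
$$\frac{u^*-u_0}{1-k}=\frac{u_1-u^*}{k}.$$
Calling the common value $x$ gives the stated pairing.

Each $t\in(0,1]$ defines a feasible policy of this form. By (2) and (4), its value of $G-C$ is (8). The optimal $t$ therefore maximizes (8), and Proposition 4 makes it unique. ∎

## Appendix B: Additional results

### B.1 Commitment to reject completers

In the example of Section 5, the principal rejects completers whom she knows to be profitable. This requires commitment. She can profit from sham offers even if she cannot commit to her decision about a completer. She still commits to the distribution of offers and to rejection after withdrawal.

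**Proposition 8 (Credible sham offers).** *Suppose the guaranteed rule rejects with positive probability and offers recourse with positive probability. Some policy with sham offers earns strictly more and has the following property. Given the score, the offer, and completion, the principal strictly prefers to accept each completer with a genuine offer and to reject each completer with a sham offer.*

*Proof.* Start from the guaranteed rule, and let each offer name the score that receives it. Choose positive-probability sets of scores $D$ in the rejection region and $T$ in the recourse region. Take both to be bounded away from $\underline p$ and to have bounded odds. Put $\kappa=P(D)/P(T)$ and $y_D=E[y\mid D]$.

With probability $\eta$, give a score in $D$ a sham copy of the offer made to a score drawn from $P(\,\cdot\mid T)$. The offer that names $y_1\in T$ then has
$$\beta=\frac1{1+\eta\kappa},\qquad\alpha=\frac{y_1}{y_1+\eta\kappa y_D}>\beta.$$
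Both rates tend to one uniformly as $\eta\downarrow0$. For small $\eta$, these offers contribute
$$E\big[\mathbf 1_T\big(y\,g(\alpha-k_H)-c(\beta-k_L)\big)\big]$$
to $G-C$. The derivative at $\eta=0$ is $\kappa E[\mathbf 1_T(c-y_Dg)]$. It is positive because, for every requirement,
$$y_D<\frac{\underline p}{1-\underline p}\le\frac{c(1-k_L)}{g(1-k_H)}\le\frac cg.$$

The payoff from accepting a completer with odds $y$ has the sign of $y\,g(\alpha-k_H)-c(\beta-k_L)$. At $\eta=0$, this expression is negative and bounded away from zero on $D$, uniformly over requirements. On $T$, at the requirement offered, it is positive and bounded away from zero. Both signs persist for small $\eta$. Offers outside $T$ are unchanged, and for them the expression is positive at every $p>\underline p$. ∎

### B.2 Menus of policies

Like Olckers and Walsh, we have not let the principal ask for a report of the applicant's type. Suppose instead that she posts a menu of policies, and the applicant picks one before his treatment is drawn.

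In any optimal menu, the policy picked by type $H$ never rejects outright. If it did, the principal could replace those rejections by the fresh offer constructed in Lemma 2. That offer is worth zero to type $L$, who never completes it, and has positive value to type $H$. Both types' original choices from the menu remain optimal. Her loss from type $L$ is unchanged, and her gain from type $H$ strictly increases.
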